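# CALIBRATION UNDER FEEDBACK IN BIASED POSITIVE-UNLABELED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PUCal method estimates the class posterior from biased positive-unlabeled (PU) data by calibrating a naive classifier on a small labeled set. Its guarantees require the propensity score to be a function $g$ of the true posterior. Annotators do not see the true posterior, but they often see a deployed score. We ask what happens when PUCal is repeatedly retrained on labels selected by its own previous score. Its assumption may then fail in every round. We prove that it nevertheless converges to the true posterior, for every distribution and initial score, if and only if $u\,g(u)^2$ is nondecreasing. For monotone labeling mechanisms whose propensities vary by a factor of at most $\Gamma\ge2$, the worst-case error after $T$ rounds of isotonic calibration is of exact order $\min\{1,(\log\Gamma)/T\}$. These mechanisms may be unknown, discontinuous and different in each round. We also show that sampling errors do not accumulate over the rounds.

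## 1 INTRODUCTION

### 1.1 MOTIVATION

In PU learning, some positive instances carry a label and all other instances are unlabeled (Bekker and Davis, 2020). The non-traditional classifier (NTC) predicts whether an instance is labeled (Elkan and Noto, 2008). It therefore estimates the class posterior multiplied by the propensity score, the probability that a positive instance receives a label.

Anonymous (2027) proposed PUCal, which removes the second factor by calibrating the NTC on a small fully labeled sample. The method rests on the Function of Posterior (FOP) assumption (Teisseyre et al., 2025), under which the propensity depends on the features only through the true posterior.

Consider how such a dependence arises in practice. A platform sends profiles to moderators according to a risk score, and the confirmed fake profiles become the next training set. The propensity is then a function of the *current estimate* of the posterior. FOP is guaranteed only once that estimate is correct. It is natural to ask whether deploying PUCal makes its own assumption true.

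Feedback of this kind can be harmful. Ensign et al. (2018) showed that retraining on discovered incidents produces runaway loops, and corrected them by reweighting with known deployment probabilities. Updated risk scores can also fail to converge (Liley et al., 2021). Taori and Hashimoto (2023) used a calibration-type condition to bound bias amplification when model outputs are reused as labels.

In performative prediction, the classical guarantee for retraining requires weak, Lipschitz feedback (Perdomo et al., 2020). Selective labels were recently added to this framework by Valdrighi et al. (2026). Farina and Perdomo (2026) removed all assumptions on the feedback by passing to mixtures of models. Their guarantee is stability, meaning optimality on the induced data. For PU data, a score that optimally predicts its own induced labels is generally not the class posterior.

### 1.2 CONTRIBUTION

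We analyze PUCal without modifying it. It is told neither the labeling mechanism nor the previous score.

First, we characterize the mechanisms under which the deployed score always converges to the true posterior (Theorem 1). A single round under FOP needs $u\,g(u)$ to be increasing. The loop needs the stronger condition that $u\,g(u)^2$ is nondecreasing. This allows every increasing $g$, however steep or discontinuous. It excludes one of the FOP strategies used in the experiments of Anonymous (2027).

Second, for monotone mechanisms we determine the worst-case error of the last iterate up to a constant (Theorem 2). Third, we give a finite-sample bound whose statistical terms do not grow with the number of rounds (Theorem 3). To our knowledge, these are the first guarantees for calibrated PU learning under feedback. They require neither small sensitivity, nor mixtures of models, nor known propensities.

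## 2 BACKGROUND

### 2.1 BIASED PU LEARNING AND CALIBRATION

Let $\mathbf x\sim P$ be the feature vector, $Y$ the class label and $S\le Y$ the label indicator. Write $y(\mathbf x)=p(Y=1|\mathbf x)\in(0,1)$ and $e(\mathbf x)=p(S=1|\mathbf x,Y=1)$. Then $s(\mathbf x)=p(S=1|\mathbf x)=y(\mathbf x)e(\mathbf x)$. We usually omit the argument $\mathbf x$. Expectations are over $\mathbf x$, and $E[V;B]$ means $E[V\mathbf 1_B]$.

The distribution of $(\mathbf x,Y)$ is fixed. Start from any score $f_0$ with values in $(0,1)$. In round $t\ge1$, PU data are collected with propensity $e_t$. The NTC returns an estimate $z_t$ of $s_t=ye_t$, and PUCal deploys $f_t=h_t(z_t)$, where $h_t$ is the fitted calibration map. Its error is
$$\Delta_t=E|f_t-y|.$$

In the *population loop*, $z_t=s_t$ and $h_t$ is computed without sampling error. *Exact* calibration takes $h(s)=E[y|s]$. *Isotonic* calibration minimizes $E(y-h(s))^2$ over nondecreasing $h$, which we may take to map $\mathbb R$ into $[0,1]$. In both cases, $f=h(s)$ satisfies
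$$E[y|f]=f,\tag{1}$$
$$E[(y-f)\psi(s)]\le0\quad\text{for every bounded nondecreasing }\psi.\tag{2}$$
For isotonic calibration these are the standard first-order conditions (Robertson et al., 1988). They come from the perturbations $h\pm a\,\chi\circ h$ and $h+a\psi$, with $\chi$ Lipschitz and $a>0$ small. By (1), $f\in(0,1)$ almost surely.

Call an interval $I$ *admissible* for a nondecreasing $h$ if $a\in I$, $b>a$ and $h(b)=h(a)$ imply $b\in I$. Such an interval equals $U\setminus U'$, where $U'\subset U$ are upper sets of $\mathbb R$ and $U'$ is a union of level sets of $h$. For isotonic calibration, applying (2) to $U$ and (1) to $U'$ gives
$$E[y-f;\ s\in I]\le0\quad\text{for every admissible }I.\tag{3}$$

### 2.2 ASSUMPTIONS ON LABELING MECHANISM

FOP states that $e=g(y)$. If $w(u)=u\,g(u)$ is strictly increasing, which gives the Invariance of Order of Kato et al. (2019), then $y=w^{-1}(s)$. One population round therefore recovers $y$ (Anonymous, 2027, Theorems 1 and 2). We replace the posterior in FOP by the deployed score.

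**Assumption (Function of Score (FOS)).** *For a measurable $g:(0,1)\to(0,1]$ and all $t$, $e_t=g(f_{t-1})$.*

For error bounds we also allow annotators to use their own judgment and to change their behavior.

**Assumption (Monotone Feedback (MF)).** *For all $t$, $e_t=g_t(f_{t-1},y)$, where $g_t:[0,1]^2\to(0,1]$ is measurable, nondecreasing in each argument, and satisfies $g_t(1,1)\le\Gamma g_t(0,0)$.*

The function $g_t$ may be chosen using the whole past. If it ignores its first argument, MF is a bounded version of the Probabilistic Gap assumption (He et al., 2018). Throughout, $\Lambda=1+\log\Gamma$.

## 3 LEARNING UNDER FEEDBACK

### 3.1 WHEN THE LOOP CONVERGES

**Theorem 1.** *Consider the population loop under FOS, with either exact or isotonic calibration. Then $\Delta_t\to0$ for every $P$, $y$ and $f_0$ if and only if $u\,g(u)^2$ is nondecreasing. If this condition fails, the loop has an orbit of period two on a feature space with at most four points.*

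The proof is in Appendix A.1. Here we establish its main ingredient, a quantity that decreases in every round. Let
$$\ell(a,b)=\frac a{\sqrt b}+\sqrt b-2\sqrt a=\frac{(\sqrt a-\sqrt b)^2}{\sqrt b},\qquad L_t=E\,\ell(y,f_t).$$
The function $\ell$ is the Bregman divergence of $-2\sqrt u$. For $t\ge1$, (1) gives $L_t=2E(\sqrt{f_t}-\sqrt y)\le2$.

Suppose that $u\,g(u)^2$ is nondecreasing. Then so is $G(q)=q\,g(q^2)$. Extend $G$ to $(0,\infty)$ in any nondecreasing way. For $s>0$, let $p(s)$ be the unique $p>0$ with
$$pG(p-)\le s\le pG(p+).$$
The function $p(\cdot)$ is continuous and nondecreasing. Its square is a generalized version of the map $w^{-1}$ used under FOP.

**Lemma 1.** *For $t\ge1$, put $q=\sqrt{f_t}$, $r=y/q$ and $p=p(s_{t+1})$. Then $p$ lies between $q$ and $r$, and*
$$L_{t+1}+E\,\ell(f_{t+1},p^2)\le E\,\ell(y,p^2)=L_t-E\,\frac{(r-p)(p-q)}p.\tag{4}$$

*Proof.* We have $s_{t+1}=rG(q)$. If $p>\max(q,r)$, then $pG(p-)>rG(q)$, a contradiction. The case $p<\min(q,r)$ is excluded in the same way. Since $y=qr$,
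$$\ell(y,q^2)-\ell(y,p^2)=r+q-\frac{qr}p-p=\frac{(r-p)(p-q)}p,$$
which proves the equality.

The inequality is the usual Pythagorean inequality for Bregman projections. Apply (2) to $\psi(s)=-\min\{N,1/p(s)\}$ and let $N\to\infty$. This gives $E[y/p]\ge E[f_{t+1}/p]$. Hence
$$E\,\ell(y,p^2)\ge E[f_{t+1}/p+p-2\sqrt y\,]=E\,\ell(f_{t+1},p^2)+L_{t+1}.\qquad\square$$

**Corollary 1.** *Suppose that all difference quotients of $\log g$ with respect to $\log u$ lie in $[\eta_1,\eta_2]\subset(-1/2,\infty)$. Then the population loop under FOS satisfies $\Delta_t\le3\rho^{t-1}$, where $\rho=\max_i|\eta_i|/(1+\eta_i)<1$.*

*Proof.* Extend $g$ by $g(u)=g(1-)u^{\eta_2}$ for $u\ge1$. Then $p^2g(p^2)=y\,g(f_t)$. At each point, therefore,
$$\log(p^2/y)=\frac{\eta}{1+\eta}\log(f_t/y)\quad\text{for some }\eta\in[\eta_1,\eta_2].\tag{5}$$
Now $\ell(y,b)=2\sqrt y\,[\cosh(\tfrac12\log(b/y))-1]$, and $\cosh(\rho a)-1\le\rho^2(\cosh a-1)$. By (4), $L_{t+1}\le\rho^2L_t$. Finally, $(f_t-y)^2\le4\ell(y,f_t)$. □

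Equation (5) explains the threshold in Theorem 1. The map $w$ is increasing for $\eta>-1$, but the error multiplier has modulus at most one only for $\eta\ge-1/2$.

### 3.2 ESTIMATION ERROR BOUNDS

Corollary 1 degenerates as $g$ approaches a step function. The next result shows that a rate holds regardless of steepness.

**Theorem 2.** *Under MF, the isotonic population loop satisfies*
$$\Delta_T\le480\,(1+\log\Gamma)/T.$$
*Conversely, for all $\Gamma>1$ and $T\ge1$ there is an instance satisfying both FOS and MF for which*
$$\Delta_T\ge\big(1-\Gamma^{-1/(2T)}\big)/110.$$
*Thus, for $\Gamma\ge2$, the worst-case error is of order $\min\{1,(\log\Gamma)/T\}$.*

Now let $h_t$ be the isotonic regression of $Y$ on $z_t(\mathbf x)$ in a fresh sample of $n_{cal}$ independent copies of $(\mathbf x,Y)$. Extend it in any way to a nondecreasing map $\mathbb R\to[0,1]$.

**Theorem 3.** *Assume MF, and fix $T\ge1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the following holds. If the NTC satisfies*
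$$P\{\mathbf x:\ |z_t-s_t|>\varepsilon_0e_t\}\le\delta_0\quad\text{for all }t\le T,$$
*then, for an absolute constant $C$,*
$$\Delta_T\le C\left[\frac\Lambda T+\varepsilon_0+\sqrt{\Lambda\delta_0}+\Big(\frac{\Lambda\log(2n_{cal}/\alpha)}{n_{cal}}\Big)^{1/3}\right].$$

Both upper bounds follow from one deterministic argument. Fix $\varepsilon\in(0,1]$. Suppose that MF holds, that each $h_t:\mathbb R\to[0,1]$ is nondecreasing, and that the following conditions hold for $1\le t\le T$.

**(A1)** We have $|z_t-s_t|\le\varepsilon e_t$ on a set $\mathcal X_0$, common to all rounds, with $P(\mathcal X_0)\ge1-\varepsilon$.

**(A2)** We have $E(f_t-y)\le\varepsilon$, and every interval $I$ admissible for $h_t$ satisfies
$$E[y-f_t;\ z_t\in I]\le\varepsilon P(z_t\in I)+\varepsilon^2/\Lambda.$$

The loop acts as a sorting algorithm. Let a tilde denote values at a second point $\tilde{\mathbf x}$. For $\mathbf x,\tilde{\mathbf x}\in\mathcal X_0$ with $y-\tilde y>2\varepsilon$, MF and (A1) give
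$$f_t\ge\tilde f_t\ \Longrightarrow\ z_{t+1}\ge(y-\varepsilon)e_{t+1}>(\tilde y+\varepsilon)\tilde e_{t+1}\ge\tilde z_{t+1}\ \Longrightarrow\ f_{t+1}\ge\tilde f_{t+1}.\tag{6}$$
Once such a pair is ordered correctly, it stays so. As in the analysis of sorting by exchanges (Knuth, 1998), we count inversions. For independent $\mathbf x,\tilde{\mathbf x}$, put
$$A_t=E\big[(y-\tilde y-2\varepsilon)_+;\ \mathbf x,\tilde{\mathbf x}\in\mathcal X_0,\ z_t\le\tilde z_t\big].$$
The key lemma shows that calibration prevents the sorting from stalling. It adapts the covering argument behind the Hardy–Littlewood maximal inequality. The remaining steps are in Appendices A.2–A.4.

**Lemma 2.** *For $1\le t<T$, we have $A_t-A_{t+1}\ge(\Delta_t-21\varepsilon)_+^2/(96\Lambda)$.*

*Proof.* Drop the index $t$, and write $\bar g(u)=g_{t+1}(u,u)$. Define the nondecreasing function
$$\zeta(a)=h(a)+\log\frac{\bar g(h(a))}{\bar g(0)}.$$
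Let $H=\{\mathbf x\in\mathcal X_0:y-f\ge3\varepsilon\}$. For $\mathbf x\in H$, put $d(\mathbf x)=y-f-2\varepsilon$, so that $d\ge\max\{\varepsilon,(y-f)/3\}$. The interval
$$I_{\mathbf x}=\{a\ge z(\mathbf x):\ \zeta(a)<\zeta(z(\mathbf x))+d(\mathbf x)\}$$
is admissible and contains $z(\mathbf x)$. Finally, let $\mu(I)=E[(f-y)_+;\ \mathcal X_0,\ z\in I]$.

We first identify inversions that are removed. Suppose that $\mathbf x\in H$, $\tilde{\mathbf x}\in\mathcal X_0$, $\tilde z\in I_{\mathbf x}$ and $\tilde y\le\tilde f$. The definition of $I_{\mathbf x}$ gives
$$0\le\log\frac{\bar g(\tilde f)}{\bar g(f)}<(y-\varepsilon)-(\tilde f+\varepsilon)\le\log\frac{y-\varepsilon}{\tilde f+\varepsilon}.$$
The last step uses $b-a\le\log(b/a)$ for $0<a<b\le1$. Consequently,
$$z_{t+1}\ge(y-\varepsilon)\bar g(f)>(\tilde f+\varepsilon)\bar g(\tilde f)\ge\tilde z_{t+1}.$$
This pair is counted in $A_t$ but not in $A_{t+1}$, and its weight is at least $\tilde f-\tilde y$. By (6), no new inversion of positive weight appears. Thus
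$$A_t-A_{t+1}\ge E[\mu(I_{\mathbf x});H].\tag{7}$$

Next we show that $\mu(I_{\mathbf x})$ is seldom small. For $\lambda>0$, let $H_\lambda=\{\mathbf x\in H:\mu(I_{\mathbf x})<\lambda d(\mathbf x)\}$. Consider pairwise disjoint intervals $I_{\mathbf x_1},\dots,I_{\mathbf x_k}$ with $\mathbf x_i\in H_\lambda$. The intervals $[\zeta(z(\mathbf x_i)),\zeta(z(\mathbf x_i))+d(\mathbf x_i))$ are then disjoint subsets of $[0,\Lambda]$. Hence $\sum_id(\mathbf x_i)\le\Lambda$ and $k\le\Lambda/\varepsilon$. For $I=I_{\mathbf x_i}$, (A2) gives
$$E[(y-f)_+;z\in I]\le\varepsilon P(z\in I)+\varepsilon^2/\Lambda+\mu(I)+P(\mathcal X_0^c,\ z\in I).$$
These bounds sum to at most $\lambda\Lambda+3\varepsilon$.

By the bound on $k$, only finitely many distinct intervals $I_{\mathbf x}$, $\mathbf x\in H_\lambda$, are singletons. The union of all these intervals is therefore the union of countably many of them. Every finite family of intervals has a subfamily with the same union that splits into two pairwise disjoint families. By monotone convergence,
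$$E[y-f;H_\lambda]\le2\lambda\Lambda+6\varepsilon.$$

Assume $D=\Delta_t-21\varepsilon>0$, since otherwise (7) suffices. By (A2), $E(y-f)_+\ge(\Delta_t-\varepsilon)/2$. The complement of $H$ contributes at most $4\varepsilon$ to this expectation. With $\lambda=D/(8\Lambda)$, we obtain
$$E[y-f;H\setminus H_\lambda]\ge D/2-2\lambda\Lambda=D/4.$$
The right side of (7) is thus at least $\lambda E[d;H\setminus H_\lambda]\ge\lambda D/12$. □

**Remark 1.** The last term in Theorem 3 is the usual cube-root rate of isotonic regression, up to logarithms. If only $N$ calibration examples are available in total, split them over $T\asymp\Lambda^{1/2}(N/\log N)^{1/4}$ rounds. For fixed $\alpha$, the first and last terms are then $O(\Lambda^{1/2}(\log N/N)^{1/4})$. This is the same order in $N$ that Corollary 1 of Anonymous (2027) gives under FOP.

## 4 EXAMPLES AND DISCUSSION

**Effect of calibration.** Let $g(u)=ku$, the feedback version of the linear mechanism of Gerych et al. (2022). Suppose that the NTC is deployed directly, or after a constant rescaling as in Elkan and Noto (2008). Then $f_t\propto f_0\,y^t$, which is a runaway loop of the kind described by Ensign et al. (2018). With calibration, Corollary 1 gives $\Delta_t\le3\cdot2^{1-t}$.

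**Strategies S1–S4.** The four FOP strategies of Anonymous (2027) are $g(u)=a$, $\sigma(a+u)$, $\sigma(a-u)$ and $au$, where $\sigma$ is the logistic function. Under feedback, S1, S2 and S4 converge geometrically with $\rho\le1/2$. For S3,
$$u\,g'(u)/g(u)=-u\,\sigma(u-a),$$
so the condition of Theorem 1 holds exactly when $a\ge1$. The labeling frequency $0.5$ used in that paper forces $a<1$. This strategy is therefore corrected perfectly under FOP, but can cycle under feedback.

**Threshold rules.** Suppose that cases above a cutoff are always examined, and the others with probability $c$. Theorem 2 gives error $O((1+\log(1/c))/T)$, even if the cutoff is moved adversarially.

**Limitations.** The negative results concern PUCal on worst-case distributions. A learner who knows that FOS holds and stores the previous score could instead estimate $g$ and reweight. The calibration samples must be representative, and deployment must not change the true classes. Finally, suppose one knows only that $E(z_t-s_t)^2\le R$ and $e_t\ge c$. Markov's inequality then makes the NTC terms in Theorem 3 of order $(\Lambda R/c^2)^{1/4}$. We do not know whether the order $R^{1/2}$ available under FOP can be retained.

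## 5 CONCLUSIONS

FOP need not hold when PUCal is first deployed. If labeling follows the deployed score through a function $g$, the score is guaranteed to converge to the true posterior exactly when $u\,g(u)^2$ is nondecreasing. Under monotone feedback, the number of rounds needed depends only logarithmically on the ratio of propensities, and not on their steepness. It remains open whether one calibration set can be reused in all rounds at the cube-root rate.

## REFERENCES

Anonymous. Calibration-enhanced approach to biased positive-unlabeled learning. Submitted to ICLR, 2027.

J. Bekker and J. Davis. Learning from positive and unlabeled data: a survey. *Machine Learning*, 109:719–760, 2020.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. In *KDD*, 2008.

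D. Ensign, S. A. Friedler, S. Neville, C. Scheidegger, and S. Venkatasubramanian. Runaway feedback loops in predictive policing. In *Conference on Fairness, Accountability and Transparency*, 2018.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

W. Gerych, T. Hartvigsen, L. Buquicchio, E. Agu, and E. Rundensteiner. Recovering the propensity score from biased positive unlabeled data. In *AAAI*, 2022.

F. He, T. Liu, G. I. Webb, and D. Tao. Instance-dependent PU learning by Bayesian optimal relabeling. arXiv:1808.02180, 2018.

M. Kato, T. Teshima, and J. Honda. Learning from positive and unlabeled data with a selection bias. In *ICLR*, 2019.

D. E. Knuth. *The Art of Computer Programming*, volume 3. Addison-Wesley, second edition, 1998.

J. Liley, S. R. Emerson, B. A. Mateen, C. A. Vallejos, L. J. M. Aslett, and S. J. Vollmer. Model updating after interventions paradoxically introduces bias. In *AISTATS*, 2021.

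J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

R. Taori and T. B. Hashimoto. Data feedback loops: model-driven amplification of dataset biases. In *ICML*, 2023.

P. Teisseyre, T. Martens, J. Bekker, and J. Davis. Learning from biased positive-unlabeled data via threshold calibration. In *AISTATS*, 2025.

G. Valdrighi, I. Valera, and M. M. Raimundo. Performative prediction with selective labels. arXiv:2610.08272, 2026.

## A SUPPLEMENTARY MATERIAL

### A.1 PROOF OF THEOREM 1

**Sufficiency.** The vectors $(y,f_t,e_{t+1},f_{t+1})$ take values in the compact set $[0,1]^4$. It suffices to show that every subsequential limit in distribution, $(y,f,e,f')$, satisfies $f=y$ almost surely. Fix such a limit, and put $s=ye$.

*Properties of the limit.* Passing to the limit against continuous test functions gives
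$$E[y|f,e]=f,\qquad E[y|f']=f',\qquad E[(y-f')\psi(s)]\le0\tag{8}$$
for continuous nondecreasing $\psi$. By bounded convergence, the inequality extends to indicators of open and closed upper half-lines. Since $y\in(0,1)$, also $f,f'\in(0,1)$ almost surely.

Put $q=\sqrt f$, $r=y/q$ and $\gamma=qe$, so that $s=r\gamma$. The graph of $G$ with its jumps filled in is closed over $(0,1)$. Hence
$$0<G(q-)\le\gamma\le G(q+).\tag{9}$$
Put $p=p(s)$. By (4), the sequence $L_t$ converges, and the nonnegative terms $\ell(f_{t+1},p^2)$ and $(r-p)(p-q)/p$ of Lemma 1 tend to zero in mean. Both are continuous functions of the vector wherever its coordinates are positive. The continuous mapping theorem gives
$$f'=p^2\quad\text{and}\quad p\in\{q,r\}\quad\text{almost surely}.\tag{10}$$

Let $J$ be the countable set of jumps of $G$, and let $B=\{p\in J\}$.

*On $B^c$ we have $p=r$.* Indeed, if $p=q\notin J$, then $\gamma=G(q)$ and $r\gamma=s=qG(q)$, so $r=q$.

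*On $B$ we have $p=q$ almost surely.* Fix $j\in J$. The event $\{p=j\}$ is $\{jG(j-)\le s\le jG(j+)\}$, and on it $q=j$ or $r=j$. There are three cases.

- Suppose that $s$ is strictly between the endpoints. If $r=j$, then $G(j-)<\gamma<G(j+)$, and (9) forces $q=j$.
- Suppose that $s=jG(j+)$. By (9), $q=j$ implies $r\ge j$, and $r=j$ implies $q\ge j$. Thus $y=qr\ge j^2=f'$, with equality only if $q=r=j$. By (8), $y-f'$ has a nonpositive integral over $\{s\ge jG(j+)\}$, and zero integral over $\{s>jG(j+)\}=\{f'>j^2\}$. So equality holds almost surely.
- Suppose that $s=jG(j-)$. Symmetrically, $y\le f'$, with equality only if $q=r=j$. The integral of $y-f'$ is nonpositive over $\{s>jG(j-)\}$, and zero over $\{s\ge jG(j-)\}=\{f'\ge j^2\}$. Again equality holds almost surely.

*Conclusion.* The event $B$ is determined by $f'$, so $E[y-f';B]=E[y-f';B^c]=0$. Since $f=f'$ on $B$ and $E(y-f)=0$, also $E[y-f;B^c]=0$. On $B^c$ we have $f'=r^2$, and therefore
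$$E[(r-q)^2;B^c]=E[f'-2y+f;B^c]=0.$$
Thus $f'=f$ almost surely. Taking $\psi(s)=s$ in (8) now gives
$$0\ge E[(y-f)ye]=E[(y-f)^2e].$$
Since $e>0$, we obtain $f=y$.

**Necessity.** Suppose that $a<b$ and $a\,g(a)^2>b\,g(b)^2$. Then $k=g(b)/g(a)$ satisfies $k^2<a/b$.

If $k\ge a/b$, choose $m$ with $bk<m<\min\{a/k,k\}$. Then
$$mk<a<m<b<m/k<1.$$
Take four points with posteriors $(mk,m,m,m/k)$. Give points 2 and 3 equal masses. Choose the other masses so that the mean posterior is $a$ on $\{1,2\}$ and $b$ on $\{3,4\}$.

For $f_0=(a,a,b,b)$ we get
$$s_1=\big(mg(b),\ mg(a),\ mg(b),\ mg(a)\big).$$
Hence $E[y|s_1]=(a,b,a,b)$. This is increasing in $s_1$, so it equals $f_1$ for both calibrations. The scores of points 2 and 3 have been exchanged. By symmetry, $f_2=f_0$.

If $k<a/b$, use the same construction with $m=b$ and without point 4. In both cases $\Delta_t$ is a positive constant. □

### A.2 PROOF OF THE UPPER BOUND IN THEOREM 2

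We show that MF, (A1) and (A2) imply
$$\Delta_T\le480\Lambda/T+77\varepsilon.\tag{11}$$
By (1) and (3), the population loop satisfies (A1) and (A2) for every $\varepsilon>0$, so the upper bound follows. We may assume $T\ge2$.

**Step 1: some round has small error.** If $z_t\le\tilde z_t$, then $f_t\le\tilde f_t$, and so $y-\tilde y\le(y-f_t)_++(\tilde f_t-\tilde y)_+$. Hence $A_t\le\Delta_t$.

Put $B_t=A_t-21\varepsilon$. By Lemma 2, this sequence is nonincreasing, and $B_{t+1}\le B_t-B_t^2/(96\Lambda)$ whenever $B_t>0$. Taking reciprocals and using $B_1\le1$ gives $B_t\le96\Lambda/t$.

Now sum Lemma 2 over $\lceil T/2\rceil\le t<T$. There are at least $T/3$ terms, so one of them satisfies
$$(\Delta_t-21\varepsilon)_+^2\le\frac{288\Lambda}T\Big(\frac{192\Lambda}T+21\varepsilon\Big).$$
For this $t$, the inequality of arithmetic and geometric means gives $\Delta_t\le240\Lambda/T+32\varepsilon$.

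**Step 2: the last round is not much worse.** Define a nondecreasing function by
$$\psi(a)=\sup\{\min(\tilde y,\tilde f_t):\ \tilde{\mathbf x}\in\mathcal X_0,\ \tilde z_T\le a\},\qquad\sup\emptyset=0,$$
and let $\varphi=\psi(z_T)$. On $\mathcal X_0$,
$$\min(y,f_t)\le\varphi\le\max(y,f_t)+2\varepsilon.$$
The first inequality is immediate. For the second, a point of $\mathcal X_0$ with $\min(\tilde y,\tilde f_t)>\max(y,f_t)+2\varepsilon$ has $\tilde z_T>z_T$, by repeated use of (6). It follows that $E|\varphi-y|\le\Delta_t+3\varepsilon$.

For $j\ge0$, let
$$I_j=\{a:\ j\varepsilon\le h_T(a)<(j+1)\varepsilon\le\psi(a)\}.$$
These are disjoint admissible intervals, and at most $1/\varepsilon$ of them are nonempty. We have $\varphi>f_T$ when $z_T$ lies in their union, and $\varphi-f_T<\varepsilon$ otherwise. By (A2),
$$E(\varphi-f_T)_+\le\varepsilon+E(\varphi-y)_++\sum_jE[y-f_T;z_T\in I_j]\le E(\varphi-y)_++3\varepsilon.$$
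Thus $E(y-f_T)_+\le E|y-\varphi|+3\varepsilon\le\Delta_t+6\varepsilon$. Finally,
$$\Delta_T=2E(y-f_T)_++E(f_T-y)\le2\Delta_t+13\varepsilon,$$
which proves (11). □

### A.3 PROOF OF THE LOWER BOUND IN THEOREM 2

Put $N=2T$, $\theta=\Gamma^{1/(2N)}$, $b=1/2$ and $a=b/\theta^2$. The feature space consists of the points $(k,\pm)$ with $k\in\{-N,-N+2,\dots,N\}$. The mass of $(k,\pm)$ is proportional to $\exp(\pm k/N)$. Plus points have posterior $b$, and minus points have posterior $a$.

For integers $|j|\le N$, let
$$v_j=a+(b-a)\,\sigma(2j/N).$$
Choose a nondecreasing $g$ with $g(v_j)=\theta^{j-N}$, constant on $[0,v_{-N}]$ and on $[v_N,1]$. Its extreme values have ratio $\Gamma$. Set $f_0(k,\pm)=v_k$.

We claim that for $0\le t\le T$,
$$f_t(k,\pm)=\begin{cases}v_{k\pm t},&|k\pm t|\le N-t,\\ y(k,\pm),&\text{otherwise.}\end{cases}\tag{12}$$
This holds for $t=0$. Suppose that it holds for some $t<T$. Write $s_{t+1}=\sqrt{ab}\,\theta^{i-N}$, and call $i$ the index of the point. A point of sign $\pm$ with score $v_j$ has index $j\pm1$. A point whose score already equals its posterior has index $\pm(N+1)$.

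Indices above $N-t-1$ are carried only by plus points, and indices below $-(N-t-1)$ only by minus points. Every other occupied index $i$ is shared by exactly $(i-t-1,+)$ and $(i+t+1,-)$. Their masses have ratio $\exp(2i/N)$, so their mean posterior is $v_i$. Thus $E[y|s_{t+1}]$ is nondecreasing in $s_{t+1}$, and both calibrations give (12) for $t+1$.

At time $T$, the first case of (12) applies to $2(T+1)$ of the $2(2T+1)$ points. Any two masses differ by a factor of at most $\exp(2)$, so these points have total mass at least $\exp(-2)/2$. Each has a score $v_j$ with $|j|\le T$, and hence error at least $(b-a)\sigma(-1)$. Therefore
$$\Delta_T\ge\frac{\exp(-2)\,\sigma(-1)}4\big(1-\Gamma^{-1/(2T)}\big)\ge\frac{1-\Gamma^{-1/(2T)}}{110}.\qquad\square$$

### A.4 PROOF OF THEOREM 3

We use the following consequence of the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$, and fix a class of sets with shatter function $\mathbb S$. With probability at least $1-\beta$, every set $B$ in the class satisfies
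$$|Q_n(B)-Q(B)|\le C_0\big(\sqrt{Q(B)\xi}+\xi\big),\qquad\xi=\frac{\log(8\,\mathbb S(2n)/\beta)}n.$$
Here and below, the $C_i$ are absolute constants.

In each of the last $\min(T,n_{cal})$ rounds, condition on everything preceding the calibration sample. Apply the bound with $\beta=\alpha/n_{cal}$ to the sets $\{z_t\in I\}$ and $\{z_t\in I,Y=1\}$, where $I$ ranges over intervals. Their shatter function is at most quadratic. Moreover,
$$f_t\mathbf 1\{z_t\in I\}=\int_0^1\mathbf 1\{z_t\in I,\ h_t(z_t)>u\}\,du,$$
and each set in the integrand corresponds to a subinterval of $I$.

Put $\kappa=\log(2n_{cal}/\alpha)/n_{cal}$, and let $\widehat E_t$ denote the average over the calibration sample of round $t$. With probability at least $1-\alpha$, for all these rounds and all intervals $I$,
$$\big|E[y-f_t;z_t\in I]-\widehat E_t[Y-f_t;z_t\in I]\big|\le C_1\big(\sqrt{P(z_t\in I)\kappa}+\kappa\big).\tag{13}$$

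Work on this event, and set
$$\varepsilon=\varepsilon_0+\sqrt{\Lambda\delta_0}+(C_2\Lambda\kappa)^{1/3},\qquad C_2=C_1^2+2C_1+2.$$
If $\varepsilon>1$, the claim is trivial. Otherwise, the right side of (13) is at most
$$\frac\varepsilon2P(z_t\in I)+\frac{C_1^2\kappa}{2\varepsilon}+C_1\kappa\le\frac\varepsilon2P(z_t\in I)+\frac{\varepsilon^2}{2\Lambda}.$$
Properties (1) and (3) hold for the empirical distribution, with $Y$ in place of $y$ and $z_t$ in place of $s$. Together with (13), they imply (A2) in all these rounds.

Let $W=\min\{T,\lfloor\Lambda/\varepsilon\rfloor\}$. Then $1\le W\le\Lambda/\varepsilon^3\le n_{cal}$. Let $\mathcal X_0$ be the set on which $|z_t-s_t|\le\varepsilon_0e_t$ throughout the last $W$ rounds. Its complement has probability at most $W\delta_0\le\Lambda\delta_0/\varepsilon\le\varepsilon$, so (A1) holds for these rounds.

The bound (11) allows an arbitrary initial score, so we may apply it to the last $W$ rounds alone. Since $\Lambda/W\le\Lambda/T+2\varepsilon$, we obtain
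$$\Delta_T\le480\Lambda/T+1037\varepsilon.\qquad\square$$
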